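# On the Necessity of the Matching Condition in First-Order Receding Horizon Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding horizon control (RHC) is usually implemented with local optimizers, which may stop at any stationary point of the planning problem. Westenbroek, Simchowitz, Jordan and Sastry showed that, under a matching condition, every strongly convex state cost with a cheap enough input has only exponentially decaying stationary points. We ask which systems allow such freedom in the choice of cost. We work with analytic, globally Lipschitz, control-affine systems whose linearization is controllable. For second-order systems, matching is necessary and sufficient: any nonlinearity in an unactuated equation yields a quadratic cost with a local minimizer that steers away from the equilibrium, at every long horizon. For general systems with at least two unactuated equations, we characterize exactly when such minimizers occur arbitrarily near the equilibrium. If the offending nonlinearity has size $\varepsilon$, the largest safe condition number of the cost is of exact order $\varepsilon^{-2}$. The minimizers can persist under warm starting and prevent closed-loop convergence.

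## 1 Introduction

A designer who tunes a receding horizon controller expects the weights to affect performance, but not whether the optimizer heads for the equilibrium. For linear plants, convexity justifies this expectation. For nonlinear plants, classical theory justifies it when the horizon is long and each planning problem is solved globally [2]. Derivative-based solvers, however, only find stationary points.

Westenbroek, Simchowitz, Jordan and Sastry [1] identified nonlinear plants for which the expectation survives. Their central hypothesis is a *matching condition*: the affine term in each first-order expansion of the dynamics must lie in the range of the input matrix. Their conclusion holds for every smooth, strongly convex running cost and every smooth convex terminal cost, however ill-conditioned, once the input is cheap enough. To motivate the hypothesis, they give one unmatched system and one cost for which a second equilibrium is a stationary point.

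This leaves a natural question. *If every convex cost works, must the system be matched?* An example cannot decide this. In particular, one might expect weak unmatched terms to be harmless when they leave the equilibria unchanged.

We give the following answers.

1. Small local minimizers that leave the equilibrium are absent for all costs exactly when the dynamics have the local form $\dot x=\mu(x)Ax+\rho(x)x+B(u+\phi(x))$, with scalar $\mu$ and $\rho$ (Theorem 1).
2. If two unactuated equations are linear, such as two kinematic relations $\dot q_i=v_i$, then every convex cost works if and only if the system is matched (Theorem 2). Without such structure, neither matching nor feedback linearizability is necessary (Section 3.5).
3. A violation of the form in item 1 of size $\varepsilon$ is harmless up to condition number of order $\varepsilon^{-2}$, and no further (Theorem 3).
4. A warm-started descent planner can remain at these minimizers forever (Theorem 4).

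The mechanism is geometric. A heavy penalty on an output confines cheap plans to its zero dynamics, and such plans can leave the origin along the unstable manifold of those dynamics. If this manifold is curved, some line crosses it transversally at the origin and meets it again. Penalizing the terminal distance to that line produces two cheap plans with a barrier between them. To avoid this for every output, a large family of unstable manifolds must be flat, and their flatness nearly determines the dynamics.

**Further Background.** The closest converse results that we know concern tracking. Zolezzi [3] and Christof and Hafemeyer [4] relate well-posedness for every target to affine dynamics. Pighin [5] shows that convexity for every target forces an affine control-to-state map, and constructs targets with spurious minimizers. These arguments move the target. Here the target is the equilibrium itself, only the weights vary, and harmless spurious minimizers are permitted.

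Local minimizers associated with spurious steady states appear in [6], whereas our construction needs no such state. The failure of quadratic costs in [7] concerns global minimizers of systems with an uncontrollable linearization. The use of output penalties to expose zero dynamics comes from cheap control [8], and was applied to globally solved RHC in [9].

## 2 Preliminaries

We study systems
$$\dot x=f(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Every control-affine system that is globally Lipschitz in $(x,u)$, as [1] requires, has a constant input matrix. The following assumptions hold throughout.

**Assumption 1.** *The map $f$ is real analytic and $L$-Lipschitz, $f(0)=0$, and $B$ has rank $m$.*

**Assumption 2.** *The pair $(A,B)$ is controllable, where $A=Df(0)$.*

Let $k=n-m$. After an orthogonal change of coordinates, $x=(z,y)\in\mathbb R^k\times\mathbb R^m$ and
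$$\dot z=h(x),\qquad \dot y=f_2(x)+B_2u,$$
with $B_2$ invertible. We call $h$ the *unactuated dynamics* and write $\Lambda x=A_1z+A_2y$ for its linear part. By the Hautus test,
$$\operatorname{rank}\,[\,A_1-\lambda I\ \ A_2\,]=k\qquad\text{for all }\lambda\in\mathbb C. \tag{2}$$

The planning problem is to minimize, over $u\in L^2([0,T],\mathbb R^m)$,
$$J_T(u;x_0)=\int_0^T\ell\,dt+V(x(T)),\qquad \ell=Q(x)+\tfrac r2|u|^2 .$$
The cost $(Q,V,r)$ is *admissible* if $0<r\le1$, the functions $Q,V$ are $C^2$ and vanish with their gradients at $0$, and for some $\beta$,
$$I\preceq\nabla^2Q\preceq\beta I,\qquad 0\preceq\nabla^2V\preceq\beta I .$$
These are the bounds of [1, Assumption 3], normalized so that the convexity modulus of $Q$ is one. We call $\beta$ the *condition number*.

### 2.1 Stationary Points and Traps

An input is a *first-order stationary point* (FOS) exactly when
$$u=-\tfrac1rB^\top p,\qquad -\dot p=Df(x)^\top p+\nabla Q(x),\qquad p(T)=\nabla V(x(T)). \tag{3}$$
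In particular, every FOS is continuous. Equations (1) and (3) form an autonomous $C^1$ system for $(x,p)$, which conserves $H=Q(x)+p\cdot f(x)-\frac r2|u|^2$.

Fix a cost and a family of FOS with uniformly bounded states. By Gronwall's inequality, $p$, $\dot p$ and $\dot x$ are bounded on final time intervals of any fixed length. We may therefore extract subsequences converging uniformly on such intervals to solutions of (1) and (3).

**Definition 1.** *A cost is **safe** if there are $C,\lambda>0$ such that every FOS, for every $T$ and $x_0$, satisfies $|x(t)|\le Ce^{-\lambda t}|x_0|$ on $[0,T]$.*

*A cost has a **trap of level** $j_*$ if there are $a_*,\eta,T_0>0$ such that, for all $T\ge T_0$ and $|x_0|\le\eta$, the functional $J_T(\cdot\,;x_0)$ has a local minimizer with $J_T\le j_*$ and $|x(T)|\ge a_*$.*

Safety is the conclusion of [1, Theorem 1] for exact stationary points. A cost with a trap is not safe.

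### 2.2 The Drift Term and Elementary Estimates

The drift term of [1] is $d(x)=f(x)-Df(x)x$. The system is *matched* if $d(x)\in\operatorname{range}B$ for all $x$. Along an FOS, put
$$W=p\cdot x,\qquad \mathcal D=\nabla Q(x)\cdot x+r|u|^2 .$$
Convexity gives $\mathcal D\ge\ell$ and $\mathcal D\ge|x|^2+r|u|^2$. Differentiation gives the virial identity
$$\dot W=p\cdot d(x)-\mathcal D,\qquad W(T)\ge0. \tag{4}$$

Since $\ell\ge\frac12(|x|^2+r|u|^2)$, every trajectory satisfies
$$\Big|\tfrac{d}{dt}|z|^2\Big|\le4L\ell,\qquad \Big|\tfrac{d}{dt}|x|^2\Big|\le N\ell,\qquad N=4L+2\|B\|/\sqrt r. \tag{5}$$

We also use *local steering*, the standard consequence of Assumption 2 and the implicit function theorem. For each $t_0>0$ there is $C$ such that any two sufficiently small states $x_0,x_1$ are joined in time $t_0$ by a trajectory with $\sup(|x|+|u|)\le C(|x_0|+|x_1|)$.

## 3 Necessary Conditions for Exponentially Decaying Stationary Points

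### 3.1 Which Systems Have Small Traps

**Definition 2.** *The system is **weakly matched** if, near the origin,*
$$f(x)=\mu(x)Ax+\rho(x)x+B\phi(x) \tag{6}$$
*for analytic scalar functions $\mu,\rho$ and an analytic map $\phi$.*

The factor $\mu$ is a time scaling in the sense of [10], and $\rho$ changes only the radial motion. For $k\ge3$, the proof of Lemma 1 shows that (6) is equivalent to
$$\operatorname{rank}\,[\,B\ \ x\ \ Ax\ \ f(x)\,]\le m+2\qquad\text{for all }x.$$

**Theorem 1.** *Let $k\ge2$.*

*(a) If the system is weakly matched, there is $j_0>0$ such that no admissible cost $(Q,V,r)$ has a trap of level $j_0\sqrt r$.*

*(b) Otherwise, let $Q_0,V_0$ be any admissible state costs and let $j_*>0$. There are matrices $G,\Pi$ such that, for all sufficiently large $K$, the costs*
$$Q=Q_0+K|y-Gz|^2,\qquad V=V_0+K|\Pi z|^2 \tag{7}$$
*have a trap of level $j_*$ for every $r\in(0,1]$. The constants $a_*,\eta,T_0$ do not depend on $r$.*

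The modification (7) only adds convexity. If the original cost meets the cost hypotheses of [1], so does the new one.

### 3.2 Proof of Theorem 1

For $G\in\mathbb R^{m\times k}$, the zero dynamics of the output $v=y-Gz$ are
$$\dot z=h(z,Gz)=Mz+\psi(z),\qquad M=A_1+A_2G. \tag{8}$$
Call $(G,c)$ a *test pair* if $c$ is a unit row vector, $cM=-c$, and the eigenvalues of $M$ on $\ker c$ have positive real parts. Call it *flat* if $c\,h(z,Gz)=0$ for all $z\in\ker c$. Set
$$\omega(a)=\sup_{0<|z|\le a}|\psi(z)|/|z| .$$
This function is bounded and nondecreasing, and tends to $0$ as $a\to0$. The next two lemmas are proved in the appendix.

**Lemma 1.** *If $k\ge2$ and every test pair is flat, the system is weakly matched.*

**Lemma 2.** *Fix a test pair. There is $C_1\ge1$, depending only on $M$ and $L$, such that every trajectory on any interval $[0,T]$ satisfies, with $Z=\max_{[0,T]}|z|$,*
$$|cz(T)|\le C_1\big(|z(0)|+\|v\|_2+\omega(Z)Z\big), \tag{9}$$
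$$Z\le C_1\big(|z(0)|+|z(T)|+\|v\|_2+\omega(Z)Z\big). \tag{10}$$

Now fix a test pair. Suppose that $\bar z$ solves (8) on $(-\infty,0]$, tends exponentially to $0$ as $t\to-\infty$, and satisfies
$$\theta:=|c\bar z(0)|/|\bar z(0)|>0 .$$
Then $\bar x=(\bar z,G\bar z)$ is a trajectory of (1), with input $\bar u=B_2^{-1}(G\dot{\bar z}-f_2(\bar x))$. Put
$$j=\int_{-\infty}^0\big(Q_0(\bar x)+\tfrac12|\bar u|^2\big)\,dt+V_0(\bar x(0)).$$
Let $\Pi$ be the orthogonal projection onto $\bar z(0)^\perp$, and use the costs (7).

**Proposition 1.** *Suppose that $0<a\le|\bar z(0)|$ and*
$$C_1\,\omega\big(4\sqrt{Lj}\big)\le\frac12,\qquad \omega(a)\le\frac{\theta}{4C_1^2},\qquad \xi:=\sqrt{\frac{3j}{K}}\le\frac{\theta a}{13C_1^2}. \tag{11}$$
*There are $\eta,T_0>0$, independent of $r$, such that the following hold for $|x_0|\le\eta$ and $T\ge T_0$.*

*(i) No input with $J_T\le3j$ has $Z=a$.*

*(ii) $J_T$ attains its minimum over $\mathcal O_T(x_0):=\{u:Z\ge a\}$. Each minimizer is an unconstrained local minimizer with $J_T\le2j$ and $|x(T)|\ge a/(4C_1)$.*

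*Proof.* Take $\eta\le\min\{\xi,2\sqrt{Lj}\}$. If $J_T\le3j$, then $|z(0)|$, $\|v\|_2$ and $|\Pi z(T)|$ are all at most $\xi$. Also $Z\le4\sqrt{Lj}$ by (5). Thus (10) and (11) give
$$\max_{[0,\tau]}|z|\le2C_1\big(2\xi+|z(\tau)|\big)\qquad\text{for every }\tau\le T. \tag{12}$$

(i) For any vector $z$, the vector $z-\Pi z$ is parallel to $\bar z(0)$, so $\theta|z-\Pi z|=|c(z-\Pi z)|$. Hence $\theta|z|\le|cz|+2|\Pi z|$. If $J_T\le3j$ and $Z=a$, then (9) gives
$$\theta|z(T)|\le C_1\big(4\xi+\omega(a)a\big).$$
Substituting this into (10) yields the contradiction
$$a\le\frac{C_1^2}{\theta}\big(6\xi+2\omega(a)a\big)\le\frac{6}{13}a+\frac12a<a .$$

(ii) Use local steering to go from $x_0$ to $\bar x(1-T)$ in unit time, and then follow $\bar x(t-T)$. The added penalties vanish on the second part, which therefore costs at most $j$. The first part costs at most $j$ if $\eta$ is small and $T_0$ is large, uniformly in $r\le1$. This input lies in $\mathcal O_T(x_0)$, so the infimum over that set is at most $2j$.

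If $u_i\rightharpoonup u$ in $L^2$, then $\int_0^tBu_i\to\int_0^tBu$ uniformly, and the states converge uniformly by Gronwall's inequality. Thus $\mathcal O_T(x_0)$ is weakly closed and $J_T$ is weakly lower semicontinuous. Since $J_T$ is coercive, the minimum is attained.

By (i), each minimizer has $Z>a$. It is therefore interior to $\mathcal O_T(x_0)$ and is an unconstrained local minimizer. Finally, (12) gives $|z(T)|\ge a/(2C_1)-2\xi\ge a/(4C_1)$. ∎

By part (i), any continuous path of inputs from this minimizer out of $\mathcal O_T(x_0)$ must raise the cost by at least $j$. The barrier is uniform in $T$ and $r$.

*Proof of Theorem 1(b).* By Lemma 1, some test pair is not flat. By the unstable manifold theorem, (8) has a locally invariant manifold that is a graph over a neighborhood of $0$ in $\ker c$. Solutions through its points satisfy $|\bar z(t)|\le Ce^{\lambda t}|\bar z(0)|$ for $t\le0$, with $\lambda>0$.

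If this manifold lay in $\ker c$ near $0$, invariance would give $c\,h(z,Gz)=0$ for small $z\in\ker c$. By analyticity the pair would be flat. So there are solutions with $\theta>0$ and $|\bar z(0)|$ arbitrarily small.

Since $j=O(|\bar z(0)|^2)$, we can choose one with $2j\le j_*$ that satisfies the first condition in (11). The second condition holds for small $a$, and the third then holds for all large $K$. Apply Proposition 1. ∎

*Proof of Theorem 1(a).* Since $A_2\ne0$, comparing linear terms in the unactuated part of (6) gives $\mu(0)=1$ and $\rho(0)=0$. Also $\phi(0)=0$. Differentiating (6) gives
$$d=\kappa f-\sigma x+Bw,$$
where
$$\kappa=-\frac{x\cdot\nabla\mu}{\mu},\qquad \sigma=x\cdot\nabla\rho+\kappa\rho,\qquad w=\phi-D\phi\,x-\kappa\phi .$$
Near the origin, $\kappa,\sigma=O(|x|)$ and $w=O(|x|^2)$.

Suppose there is a trap of level $j_0\sqrt r$, and take its minimizers with $x_0=0$ and $T\to\infty$. By (5), they satisfy $|x|^2\le(4L+2\|B\|)j_0$. Shift the terminal time to $0$ and pass to a subsequence. We obtain a solution of (1) and (3) on $(-\infty,0]$ with the same bound, with $\int\ell<\infty$, and with $x(0)\ne0$ and $W(0)\ge0$.

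Both $|x|^2$ and its derivative are integrable, so $x(t)\to0$ as $t\to-\infty$. On $I=[t-1,t]$, write $\dot p=-A^\top p+g$, where $|g|\le\|Df(x)-A\|\,|p|+\beta|x|$. The observability inequality dual to Assumption 2 gives
$$\sup_I|p|\le C\big(\|ru\|_{L^2(I)}+\sup_I|g|\big).$$
For very negative $t$, the term involving $p$ on the right can be absorbed. Hence $p(t)\to0$, and so $H=0$.

It follows that $|p\cdot f|\le\ell\le\mathcal D$. Moreover, $|p\cdot Bw|=r|u\cdot w|\le C|x|\mathcal D$. If $j_0$ is small, depending only on the system, (4) therefore gives
$$\dot W\le-\sigma W-\tfrac12|x|^2. \tag{13}$$
Since $|\sigma W|\le C|p||x|^2$ and $p\to0$, the function $W$ is nonincreasing near $-\infty$, where it tends to $0$. Thus $W(t_0)\le0$ for some $t_0<0$. Integrating (13) from $t_0$ with the factor $\exp\int\sigma$, and using $x(0)\ne0$, gives $W(0)<0$. This is a contradiction. ∎

### 3.3 Connection to Feedback Linearization

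The form (6) leaves two scalar functions free. Two linear equations suffice to determine them.

**Theorem 2.** *Suppose that $c_1h$ and $c_2h$ are linear for two independent row vectors $c_1,c_2$. Then the following are equivalent.*

1. *There is $r_0>0$ such that every admissible cost with $r\le r_0$ is safe.*
2. *For each admissible pair of positive definite quadratic forms $Q,V$, some $r\in(0,1]$ gives a cost with no trap.*
3. *The system is matched.*
4. *$f(x)=Ax+B\phi(x)$ on $\mathbb R^n$ for some $\phi$. That is, feedback alone linearizes the system in the given coordinates.*

*The equivalence holds for every second-order system $\ddot q=F(q,\dot q)+B_0u$ that satisfies Assumptions 1 and 2 with state $(q,\dot q)$.*

*Proof.* Statement 4 says that $h$ is linear, and statement 3 says that $h(x)=Dh(x)x$. The latter holds exactly when $h(sx)/s$ is constant in $s>0$, and hence equal to its limit $\Lambda x$ at $s=0$. So 3 and 4 are equivalent.

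That 4 implies 1 is due to [1]; it is also the case $\varepsilon=0$ of Theorem 3(a) below. Statement 1 implies 2 because a safe cost has no trap.

Assume 2. Theorem 1(b), with $Q_0=V_0=\frac12|x|^2$, shows that (6) holds. Since $c_ih=c_i\Lambda x$, near the origin we have
$$(\mu-1)\,c_i\Lambda x+\rho\,c_iz=0,\qquad i=1,2 .$$
The determinant $(c_1\Lambda x)(c_2z)-(c_2\Lambda x)(c_1z)$ is a nonzero polynomial. Otherwise $c_1z$ would divide $c_1\Lambda x$, contradicting (2). Thus $\mu=1$ and $\rho=0$ on a dense subset of a neighborhood of $0$. By analyticity, $h=\Lambda x$ everywhere.

A second-order system with at least two degrees of freedom has two linear kinematic equations. With one degree of freedom, statement 4 holds automatically and implies the others. ∎

### 3.4 The Sharp Order of the Safe Condition Number

To measure the effect of a weak nonlinearity, define for $0\le\varepsilon\le1$
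$$f_\varepsilon(x)=\big(\Lambda x+\varepsilon(h(x)-\Lambda x),\ f_2(x)\big).$$
These systems share the linearization $(A,B)$ and, after enlarging $L$, the Lipschitz constant.

**Theorem 3.** *There are $b_1,b_2,r_0,\varepsilon_0>0$ such that the following hold for the system $f_\varepsilon$ whenever $\varepsilon\le\varepsilon_0$.*

*(a) Every admissible cost with $\varepsilon^2\beta\le b_1$ and $r\le r_0$ is safe.*

*(b) If $k\ge2$, $f$ is not weakly matched and $\varepsilon>0$, then some admissible quadratic $Q,V$ with $\varepsilon^2\beta\le b_2$ have a trap for every $r\in(0,1]$.*

Along an FOS, let $S(s)=W(T)+\int_s^T\mathcal D\,dt$. The following lemma is proved in the appendix.

**Lemma 3.** *Consider the vector fields $Ax+B\phi(x)+\varepsilon\chi(x)$, where $\phi,\chi$ are $C^1$, Lipschitz and vanish at $0$. There is $C_2$ such that, for all small $\varepsilon\ge0$, every FOS of every admissible cost satisfies*
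$$|p(s)|+\|p\|_{L^2[s,T]}\le C_2\sqrt{\beta S(s)} .$$
*If in addition $S\le2W$ along every FOS of a given cost, that cost is safe.*

*Proof of Theorem 3.* (a) The field $f_\varepsilon$ has the form in Lemma 3. Its drift is $Bw+\varepsilon d_1$, with $|w|,|d_1|\le C|x|$. Equations (3) and (4) give
$$S(s)-W(s)=\int_s^T\big(-r\,u\cdot w+\varepsilon\,p\cdot d_1\big)\,dt\le C'\big(\sqrt r+\varepsilon\sqrt\beta\big)S(s),$$
where we used Lemma 3 and $\int_s^T(|x|^2+r|u|^2)\le S(s)$. For small $r_0$ and $b_1$, the right side is at most $S(s)/2$. Lemma 3 gives safety.

(b) Fix a test pair that is not flat for $f$. Passing to $f_\varepsilon$ leaves $M$ and $C_1$ unchanged and replaces $\psi,\omega$ by $\varepsilon\psi,\varepsilon\omega$. For $\zeta\in\ker c$, define
$$\Theta(\zeta)=\int_{-\infty}^0e^t\,c\psi(e^{Mt}\zeta)\,dt .$$
The derivative of $e^s\Theta(e^{Ms}\zeta)$ at $s=0$ is $c\psi(\zeta)=c\,h(\zeta,G\zeta)$. So $\Theta$ does not vanish identically, and we fix $\zeta$ with $\Theta(\zeta)\ne0$.

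Let $P_-,P_+$ be the stable and unstable spectral projections of $M$. Consider the Lyapunov–Perron equation on $t\le0$:
$$\bar z(t)=e^{Mt}\zeta-\varepsilon\int_t^0e^{M(t-s)}P_+\psi(\bar z(s))\,ds+\varepsilon\int_{-\infty}^te^{s-t}P_-\psi(\bar z(s))\,ds .$$
Choose $\lambda>0$ below the real parts of the unstable eigenvalues. In the norm $\sup_{t\le0}e^{-\lambda t}|\bar z(t)|$, the right side is a contraction with constant $O(\varepsilon)$. Its fixed point solves the zero dynamics of $f_\varepsilon$ and lies within $O(\varepsilon)$ of $e^{Mt}\zeta$. Since $cP_-=c$,
$$c\bar z(0)=\varepsilon\Theta(\zeta)+O(\varepsilon^2).$$

Thus $\theta\ge\theta_0\varepsilon$ for a constant $\theta_0>0$. With $Q_0=V_0=\frac12|x|^2$, we also have $j=O(1)$. The first condition in (11) holds for small $\varepsilon$, because $\omega$ is bounded. The second holds for a fixed $a\le|\zeta|/2$ with $\omega(a)\le\theta_0/(4C_1^2)$. The third then holds with $K=O(\varepsilon^{-2})$. Proposition 1 gives a trap with $\beta\le1+2K(1+\|G\|^2)$. ∎

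### 3.5 Counterexamples

#### 3.5.1 Traps Without a Stationary Equilibrium

Consider a horizontal flexible joint with saturating friction of any strength $\nu>0$:
$$\ddot q_1=q_2-q_1-\nu\tanh\dot q_1,\qquad \ddot q_2=q_1-q_2+u .$$
Assumptions 1 and 2 hold. The first equation is unactuated and nonlinear, so by Theorem 2 some quadratic $Q,V$ have a trap for every $r\in(0,1]$.

A test pair is easy to exhibit. Take $z=(q_1,\dot q_1,q_2)$, choose $G$ so that $M$ has eigenvalues $-1,1,2$, and take $c$ proportional to $(1,-3-\nu,1)$. On $\ker c$, the function $c\,h$ is a nonzero multiple of $\dot q_1-\tanh\dot q_1$.

On the other hand, no admissible cost has an FOS resting at a nonzero equilibrium. At every equilibrium $\dot q_1=0$, so $Df=A$ and $d=0$. Along a constant FOS, (3) gives $\ddot p=-A^\top\dot p$ and $B^\top\dot p=0$. Controllability forces $\dot p=0$. Then (4) gives $\mathcal D=0$, so $x=0$. The failure in this example is therefore invisible to the constant trajectories used in [1].

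#### 3.5.2 Matching Is Not Necessary in General

Let $(A,B)$ be the triple integrator, with $B=e_3$, and let
$$f(x)=Ax+\varepsilon\frac{|x|^2}{1+|x|^2}\,x ,$$
where $\varepsilon>0$ is small enough for Lemma 3. Here $d=-\sigma x$ with $\sigma=2\varepsilon|x|^2/(1+|x|^2)^2\ge0$, so the system is not matched.

By (4), $\dot W=-\sigma W-\mathcal D$ and $W(T)\ge0$. Hence $W\ge0$ throughout, and
$$S(s)=W(s)-\int_s^T\sigma W\,dt\le W(s).$$
By Lemma 3, *every* admissible cost is safe.

This system is not feedback linearizable near the origin in any coordinates. Linearizability would require the distribution spanned by $e_3$ and $\partial_3f$ to be involutive [11]. At $(s,0,0)$ with $s\ne0$, that distribution is spanned by $e_2$ and $e_3$, whereas the bracket equals $\partial_3^2f=2\varepsilon s(1+s^2)^{-2}e_1$.

## 4 Consequences for First-Order Receding Horizon Control

We use the scheme FO-RHC of [1]. At each time $t_i=i\delta$, a planner receives the current state and an initial guess. It returns an approximate FOS whose cost does not exceed that of the guess [1, Assumption 7]. The first $\delta$ time units of the plan are applied. The remainder, padded with zero input, becomes the next guess.

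Under matching and its other hypotheses, [1, Theorem 2] gives exponential convergence for every sufficiently accurate planner of this kind once $T$ is large. Traps invalidate this conclusion.

**Theorem 4.** *Take a cost constructed in Theorem 1(b), with any $r\in(0,1]$, and fix $\delta>0$. There is a neighborhood $\Omega$ of the origin with the following property. For every sufficiently large $T$, some planner always returns an exact local minimizer no costlier than its guess, and yet the closed-loop states $x(t_i)$ do not converge to $0$ for any $x_0\in\Omega$ and any first guess in $\mathcal O_T(x_0)$.*

*Proof.* Use the notation of Proposition 1, with $\eta$ small enough for local steering. If the state $x$ satisfies $|x|\le\eta$ and the guess lies in $\mathcal O_T(x)$, let the planner return a minimizer over $\mathcal O_T(x)$. Otherwise let it return a global minimizer. In both cases the output is a local minimizer no costlier than the guess. Constants below are independent of $T$.

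*The planner stays trapped.* Let $\mathcal V(x)=\inf\int_0^\infty\ell\,dt$ over trajectories starting at $x$. By (5), $\mathcal V(x)\ge|x|^2/N$. By local steering, $\mathcal V(x)\le C|x|^2$ for $|x|\le\eta$. So $\Omega=\{\mathcal V\le\eta^2/N\}$ is a neighborhood of $0$ contained in the $\eta$-ball.

Consider a plan $x(\cdot)$ that minimizes over $\mathcal O_T(x_0)$, where $x_0\in\Omega$. Since $J_T\le2j$, some $\tau\in[T/2,T]$ has $|x(\tau)|^2\le8j/T$. For large $T$ we have $\tau\ge\delta$, and (12) gives
$$\max_{[0,\tau]}|z|\le6C_1\xi<a .$$
The plan therefore reaches $|z|\ge a$ only after time $\tau$. This has two consequences. The next guess lies in $\mathcal O_T(x(\delta))$. Also, on each subinterval of $[0,\tau]$, the plan is optimal among all trajectories with the same endpoints.

To build a competitor on $[0,\tau]$, follow an infinite-horizon trajectory of cost at most $\mathcal V(x_0)+1/T$. At some time before $T/4$, it satisfies $|x|^2\le C/T$. From there, steer to $0$ in unit time, wait, and steer to $x(\tau)$ in unit time. This shows that
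$$\int_0^\tau\ell\,dt\le\mathcal V(x_0)+C/T .$$
We also have $\mathcal V(x(\delta))\le\int_\delta^\tau\ell\,dt+C/T$. Finally, (5) gives $|x_0|^2\le(N+2/\delta)\int_0^\delta\ell\,dt$, so $\int_0^\delta\ell\,dt\ge\gamma\mathcal V(x_0)$ for some $\gamma\in(0,1)$. Combining these bounds,
$$\mathcal V(x(\delta))\le(1-\gamma)\mathcal V(x_0)+C/T. \tag{14}$$
For large $T$, this gives $x(\delta)\in\Omega$. By induction, every plan is one of the minimizers in Proposition 1(ii).

*The state does not converge.* Suppose that the closed-loop states $x(t_i)$ tend to $0$. By optimality on $[0,\delta]$ and local steering, the running cost of the $i$th plan on $[0,\delta]$ tends to $0$. The planned states are uniformly bounded by (5), so a subsequence of plans converges to a solution $(x,p)$ of (1) and (3) on $[0,T]$.

On $[0,\delta]$, this limit has $x=0$, $B^\top p=0$ and $\dot p=-A^\top p$. Controllability gives $p=0$ there, and uniqueness of solutions gives $x\equiv0$ on $[0,T]$. But every plan has $|x(T)|\ge a/(4C_1)$, a contradiction. ∎

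By (14), the asymptotic error at the sampling times is $O(T^{-1/2})$. A longer horizon reduces this bound, but the error does not vanish.

## 5 Future Directions

Three questions remain. First, Theorem 1 characterizes small traps, and Theorem 2 characterizes safety for all costs when two unactuated equations are linear. Without that structure, we do not know exactly which pairs $(\mu,\rho)$ are globally safe. Section 3.5.2 suggests that the sign of $x\cdot\nabla\rho$ matters.

Second, our traps use the freedom, allowed in [1], to choose any convex terminal cost. More systems may be safe if $V$ must vanish or must be a local control Lyapunov function.

Third, mechanical models with configuration-dependent inertia fall outside Assumption 1. Flatness of unstable manifolds still makes sense for them, and it would be useful to know what it implies about the inertia matrix.

## A Appendix

**Proof of Lemma 1.** It suffices to obtain $h=\mu\Lambda x+\rho z$ near $0$, since the last $m$ rows of (6) then define $\phi$. We use Riemann's second extension theorem: a holomorphic function extends across an analytic subset of codimension at least two.

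*Step 1: a family of test pairs.* By (2) and pole placement, choose $G_0$ so that $M_0=A_1+A_2G_0$ has eigenvalues $-1,1,2,\dots,k-1$. Let $c_0$ be a unit left eigenvector for $-1$. Fix a nonzero $z_*\in\ker c_0$, which for $k\ge3$ we take not to be an eigenvector of $M_0$. Put $x_*=(z_*,G_0z_*)$, so that $c_0z_*=c_0\Lambda x_*=0$. We claim that, for $(x,c)$ near $(x_*,c_0)$,
$$cz=c\Lambda x=0\quad\Longrightarrow\quad c\,h(sx)=0\ \text{ for all }s\in\mathbb R. \tag{15}$$

By (2), there is $b\in\mathbb R^m$ with $c_0A_2b\ne0$. Define
$$G_1=G_0-\frac{b\,(cM_0+c)}{cA_2b},\qquad G=G_1+\frac{(y-G_1z)z^\top}{|z|^2}.$$
Then $c(A_1+A_2G_1)=-c$, and consequently $cA_2(y-G_1z)=c\Lambda x+cz=0$. Thus $c(A_1+A_2G)=-c$ and $Gz=y$. Since $G$ is close to $G_0$, the other $k-1$ eigenvalues have positive real parts. So $(G,c/|c|)$ is a test pair, and its flatness gives (15).

*Step 2: the case $k\ge3$.* Near $x_*$, the vectors $z$ and $\Lambda x$ are independent, and their annihilator contains a nonempty relatively open set of covectors near $c_0$. By (15), the whole annihilator vanishes on $h(x)$. Hence
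$$h(x)\wedge z\wedge\Lambda x=0$$
near $x_*$. By analyticity, this holds on $\mathbb R^n$, and also on a complex ball about $0$ to which $h$ extends. It is the rank condition stated after Definition 2.

Let $\Sigma=\{x\in\mathbb C^n:z\wedge\Lambda x=0\}$. Off $\Sigma$, there are unique holomorphic $\mu,\rho$ with $h=\mu\Lambda x+\rho z$, and they are real at real points. The set $\Sigma$ is the union of $\{z=0\}$ and the kernels of $[A_1-\lambda I\ \ A_2]$ for $\lambda\in\mathbb C$. By (2), each of these has dimension $m$. So $\dim\Sigma\le m+1\le n-2$, and $\mu,\rho$ extend across $\Sigma$.

*Step 3: the case $k=2$.* Put $\Delta(x)=\det(z,\Lambda x)$. Then $\Delta(x_*)=0$, and $\partial_y\Delta(x_*)$ is a nonzero multiple of $c_0A_2$. So $x_*$ is a smooth point of the real quadric $\{\Delta=0\}$.

The quadratic form $\Delta$ is irreducible over $\mathbb C$. Indeed, it has degree one in $y$, so any factorization would contain a factor $c'z$. For $z\ne0$ with $c'z=0$, the vector $\Lambda x$ would be parallel to $z$, giving $c'\Lambda x=0$. Then $c'\Lambda x$ would be a multiple of $c'z$, contradicting (2).

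Let $x$ be a real point of the quadric near $x_*$. By (15), the functions $\det(z,h)$ and $\det(h,\Lambda x)$ vanish on the line $\mathbb Rx$. Thus each of their homogeneous Taylor terms vanishes on this piece of the quadric. A smooth real piece is Zariski dense in the irreducible complex quadric, so both functions vanish on the complex quadric near $0$.

The quotients
$$\mu=\det(z,h)/\Delta,\qquad \rho=\det(h,\Lambda x)/\Delta$$
are therefore holomorphic off the singular locus of the quadric. That locus has codimension at least three, so they extend across it. Cramer's rule gives $h=\mu\Lambda x+\rho z$. ∎

**Proof of Lemma 2.** Write $\dot z=Mz+g$, where $|g|\le\omega(Z)Z+L|v|$. With $P_-,P_+$ the stable and unstable spectral projections of $M$,
$$P_-z(t)=e^{-t}P_-z(0)+\int_0^te^{s-t}P_-g(s)\,ds,$$
$$P_+z(t)=e^{M(t-T)}P_+z(T)-\int_t^Te^{M(t-s)}P_+g(s)\,ds .$$
Both kernels decay exponentially in $|t-s|$, so their $L^1$ and $L^2$ norms are bounded independently of $T$. The first formula and $cP_-=c$ give (9). Adding the two formulas gives (10). ∎

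**Proof of Lemma 3.** Choose $F_0$ with $A+BF_0$ Hurwitz. By (3),
$$-\dot p=(A+BF_0)^\top p-r(D\phi-F_0)^\top u+\varepsilon D\chi^\top p+\nabla Q .$$
In reversed time, this is a stable linear system with forcing. Taking $L^2$ norms on $[s,T]$,
$$|p(s)|+\|p\|_2\le C\big(|p(T)|+r\|u\|_2+\|\nabla Q\|_2+\varepsilon\|p\|_2\big).$$
For small $\varepsilon$, independently of the cost, the last term can be absorbed.

Next, $\nabla Q(x)=Px$ with $P=\int_0^1\nabla^2Q(tx)\,dt$ and $0\preceq P\preceq\beta I$. Hence $|\nabla Q|^2\le\beta\,\nabla Q\cdot x$, and likewise for $V$. Since $r\le1\le\beta$, the first claim follows.

If $S\le2W$, then $S\le2|p||x|$, and the first claim gives $S\le4C_2^2\beta|x|^2$. Since $\dot S=-\mathcal D\le-|x|^2$,
$$S(t)\le4C_2^2\beta\,e^{-t/(4C_2^2\beta)}|x_0|^2 .$$
Now use (5) and $\ell\le\mathcal D$. For $t\le1$, we get $|x(t)|^2\le|x_0|^2+NS(0)$. For $t\ge1$,
$$|x(t)|^2\le\int_{t-1}^t\big(|x|^2+N\ell\big)\,ds\le(1+N)S(t-1).$$
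These bounds are uniform in $T$ and $x_0$, so the cost is safe. ∎
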